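# Minimax Dynamic Regret with Switching Cost between Online Algorithms and Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic regret with switching cost is studied in two settings. In Online Algorithms (OA) a decision reacts to the current loss at once, and in Online Convex Optimization (OCO) it reacts one round late. We ask what happens when it reacts after a fraction $q$ of a round. For switching cost $\|x_t-x_{t-1}\|^\sigma$, horizon $T$ and budget of dynamics $D$, we determine the minimax regret for all $q\in[0,1]$ and $\sigma\in[1,2]$. In fixed dimension, with $1<\sigma<2$ and $1\ll D\ll T$, its order is $T^{1-\sigma/2}D^{\sigma/2}$ for $q<1/2$ and $\sqrt{TD}$ for $q>1/2$. At $q=1/2$, which also describes a decision moving at constant speed, a third rate $T^{1/(\sigma+1)}D^{\sigma/(\sigma+1)}$ appears. One formula gives the exact leading constant in all three regimes. For $\sigma=2$, every latency in $(0,1/2)$ costs a logarithmic factor over OA. We also find the dependence on the dimension up to a logarithm.

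**Keywords:** dynamic regret, switching cost, latency, minimax regret, work function.

## 1 Introduction

Online Algorithms (OA) and Online Convex Optimization (OCO) model sequential decisions under two timing conventions.

- In OA, a loss is charged to the decision chosen after that loss is seen.
- In OCO, a loss is charged to the decision that was already in place.

Zhao et al. [1] compare the two under the switching cost $\|x_t-x_{t-1}\|^\sigma$ with $1\le\sigma\le2$, against comparators of path length at most $D$. For mirror descent and $D\ge1$, they prove regret $O(T^{1/(\sigma+1)}D^{\sigma/(\sigma+1)})$ in OA and $O(\sqrt{TD})$ in OCO. They conclude that the switching cost affects the regret in the first setting and not in the second.

The systems that motivate switching costs follow neither convention. A server takes time to boot, and a generator ramps to its new output. The old decision thus stays in force for some fraction $q$ of the round, which we call the *latency*. This raises two questions.

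- *At what latency does the switching cost stop affecting the dynamic regret?*
- *Is there a timing convention for which $T^{1/(\sigma+1)}D^{\sigma/(\sigma+1)}$ is the true rate?*

Both answers are $q=1/2$. For $G$-Lipschitz convex losses on a domain of radius one, we show that the minimax regret is governed by

$$
V_q=\min_{s>0}\Big\{Ts^\sigma+G\Big[\frac Ps+\Big(q-\frac12\Big)Ts\Big]_+\Big\},\qquad P=D+\frac12. \tag{1}
$$

Our contributions are the following.

- We give an algorithm with regret $(1+\varepsilon)V_q+\tilde O(\sqrt d\,P/\varepsilon)$ in dimension $d$. The losses need not be smooth.
- We prove the lower bound $(1-o(1))V_q$ for $1\ll D\ll T$, uniformly in $q$ and $\sigma$. In particular, the rate of [1] is minimax at $q=1/2$, although it is not minimax in OA when $\sigma>1$.
- We show that for every $q>0$ the additive term must involve both $\sqrt d$ and $\log(T/D)$.

Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 gives the model and the algorithm, Section 5 states the results, and Section 6 concludes. All proofs follow the references.

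## 2 Related work

### 2.1 Dynamic regret and switching cost

Path-length bounds go back to Zinkevich [2], and the optimal order in OCO is $\sqrt{T(1+D)}$ [3]. In OA with $\sigma=1$, this order is attained in [4] and shown to be optimal in [6]. In OA with $\sigma=2$, a proximal step has regret $O(1+D)$ [5, 7], which already improves on [1]. The same proximal inequality gives the order of our upper bound at $q=0$ for intermediate $\sigma$, and we claim no novelty for that step. These works treat only $q\in\{0,1\}$. We know of no earlier minimax bounds with switching cost for $0<q<1$.

### 2.2 Alternating regret

With $q=1/2$, $D=0$ and no switching cost, our regret is half of the *alternating regret* studied in two-player games [8, 9, 10]. Zhang [11] and Tao and Zheng [12] recently showed that its minimax order for bounded convex losses is $d\log(1+T/d)$. Our lower bound shows that a switching cost turns this logarithm into a power of $T$, even on an interval.

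We use the idea of [11] to correct a potential by a term that is even in the last loss. There it is applied to exponential weights and a fixed comparator. Here it must also accommodate moving comparators and pay for the learner's movement with the exact constant.

### 2.3 Work functions and perturbed leaders

Averaging the minimizers of a linearly perturbed work function is the functional Steiner point method of convex body chasing [13]; see also [14]. It is related to following the perturbed leader [15]. Our stability property of the noise is the Gaussian mechanism of differential privacy, whose use in regret analysis is developed in [16].

## 3 Preliminaries

### 3.1 Online algorithms and online convex optimization

We index decisions so that $x_t$ is always chosen after $f_t$ is seen. The settings then differ only in the operating cost.

| Setting | Latency | Operating cost in round $t$ |
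|---|---|---|
| OA | $0$ | $f_t(x_t)$ |
| This paper | $q$ | $qf_t(x_{t-1})+(1-q)f_t(x_t)$ |
| OCO | $1$ | $f_t(x_{t-1})$ |

The benchmark is that of [1]. Let $\mathcal L_D^T$ be the set of sequences $y_1,\dots,y_T$ in the domain $\mathcal X$ with $\sum_{t<T}\|y_{t+1}-y_t\|\le D$. Define

$$
\mathrm{OPT}=\min_{y\in\mathcal L_D^T}\Big\{\sum_{t=1}^Tf_t(y_t)+\sum_{t=1}^{T-1}\|y_{t+1}-y_t\|^\sigma\Big\}.
$$

### 3.2 Notations and assumptions

- $\|\cdot\|$ is the Euclidean norm, or the operator norm of a matrix.
- $\Pi$ is the projection onto $\mathcal X$, and $[u]_+=\max\{u,0\}$.
- $c$ and $C$ are positive constants that depend only on $G$. They may change between occurrences.

**Assumption 1.** The following hold throughout.

- $\mathcal X$ is a compact convex subset of the unit ball of $\mathbb R^d$.
- Every $f_t$ is convex and $G$-Lipschitz on $\mathbb R^d$.
- $1\le\sigma\le2$, $0\le q\le1$, $D\ge0$ and $P=D+\frac12\le T$.
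- For the lower bounds, $\mathcal X$ contains $e$ and $-e$ for some unit vector $e$.

Every centrally symmetric convex body satisfies the conditions on $\mathcal X$ after translation and scaling.

## 4 Dynamic regret with switching cost and latency

### 4.1 Formulation

A method $A$ chooses $x_0\in\mathcal X$. In round $t$ it observes $f_t$ and chooses $x_t\in\mathcal X$.

**Definition 1.** The dynamic regret of $A$ at latency $q$, and the minimax regret, are

$$
\mathcal R_q^A=\sum_{t=1}^T\Big(qf_t(x_{t-1})+(1-q)f_t(x_t)+\|x_t-x_{t-1}\|^\sigma\Big)-\mathrm{OPT},\qquad
\mathcal R_q^*=\inf_A\sup_{f_1,\dots,f_T}\mathcal R_q^A .
$$

By convexity, replacing random decisions by their means does not increase the expected cost. It therefore suffices to consider deterministic methods.

### 4.2 Scope of the formulation

The cases $q=0$ and $q=1$ are the two regrets of [1], up to one switching term of size at most $4$. The definition also covers two other situations.

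- **Unreliable updates.** If each update misses its own round with probability $q$, then Definition 1 gives the expected regret.
- **Ramping.** If the decision travels from $x_{t-1}$ to $x_t$ at constant speed, its operating cost is $\int_0^1f_t((1-\tau)x_{t-1}+\tau x_t)\,d\tau$. This is at most the cost at $q=1/2$, with equality for linear losses. Hence Theorems 1 and 2 below hold for ramping with $q=1/2$.

### 4.3 Algorithm

Projected gradient descent has trouble at the boundary as soon as $q>0$. Take $\mathcal X=[-1,1]$, start at $-1$, and use a step size $\gamma\le4/G$. If the losses alternate between $-\frac{qG}2(1+x)$ and $G(1+x)$, each pair of rounds adds at least $\gamma q^2G^2/4$ to the regret. This rules out the large steps needed to beat $\sqrt T$.

We smooth the boundary with noise. The parameters are $\mu>0$ and $0<\delta\le\alpha\le1/12$. Put

$$
\beta=\min\{2q,1\},\quad L=\sqrt{2\log(4/\delta)},\quad \omega=\frac{4GL}{\alpha},\quad r=\omega(\sqrt d+L),\quad \lambda=\mu+r+G .
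$$

Let $\theta$ have the law $N(0,\omega^2I)$ conditioned on $\|\theta\|\le r$. Define convex work functions on $\mathcal X$ by $W_0=0$ and

$$
\hat W_{t-1}(x)=\min_{y\in\mathcal X}\{W_{t-1}(y)+\lambda\|x-y\|\},\qquad W_t=\hat W_{t-1}+f_t .
$$

For $v\in\mathbb R^d$, let

$$
\phi_t(v)=\min_{x\in\mathcal X}\Big\{W_t(x)+\frac\mu2\|x\|^2+\langle v,x\rangle\Big\},\qquad F_t(v)=\mathbb E\,\phi_t(\theta+v).
$$

Write $X_t(v)$ for the minimizer. Then $\nabla\phi_t=X_t$ and $\nabla F_t(v)=\mathbb EX_t(\theta+v)$.

**Algorithm 1** (EWF: Extrapolated Work Function).

1. Set $x_0=z_0=\nabla F_0(0)$.
2. For $t=1,\dots,T$:
   - Observe $f_t$, take $g_t\in\partial f_t(x_{t-1})$, and put $h_t=\beta g_t$.
   - Compute $z_t=(2+4\alpha)\nabla F_t(-h_t/2)-(1+4\alpha)\nabla F_t(-h_t)$.
   - Play $x_t=\Pi(z_t)$.

EWF is deterministic. It averages the solutions of convex programs whose size grows with $t$, and we make no claim about its running time.

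## 5 Theoretical analysis

### 5.1 Minimax bounds for every latency

Let $s$ attain the minimum in (1), and define

$$
\nu=\frac{2P}{Ts^2},\qquad a=\frac{2\sigma s^{\sigma-1}}{\nu+1-2q},\qquad \mu_*=\frac as. \tag{2}
$$

Lemma 1 shows that $a$ is well defined and lies in $(0,G]$.

**Theorem 1.** Let $0<\varepsilon\le1$ and $\Lambda=\log\frac{2T}{\varepsilon P}$. With $\mu=(1+\varepsilon)\mu_*$, $\alpha=\varepsilon/40$ and $\delta=\alpha P/T$, every loss sequence satisfies

$$
\mathcal R_q^{\mathrm{EWF}}\le(1+\varepsilon)V_q+\frac C\varepsilon\,P\sqrt{\Lambda(d+\Lambda)} .
$$

Moreover, $\mathcal R_0^*\le V_0$.

The next theorem matches the leading term.

**Theorem 2.** If $P\le cT$, then

$$
\mathcal R_q^*\ge\max\Big\{c,\ 1-CP^{-1/2}-C(P/T)^{1/6}\Big\}\,V_q .
$$

This holds even when every loss is a multiple of $\langle e,x\rangle$.

The additive term of Theorem 1 cannot be dropped when $q>0$.

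**Theorem 3.** Let $n=\lfloor D/2\rfloor$.

1. If $1\le n\le T/64$, then $\mathcal R_q^*\ge n\big(\frac{qG}8(\log_2\frac Tn-6)-2\big)$.
2. If $\mathcal X$ is the unit ball and $m=\min\{d,\lfloor T/(n+1)\rfloor\}$, then $\mathcal R_q^*\ge(n+1)(qG\sqrt m-4)$.

**Corollary 1.** Fix $d$, $G$, $q$ and $1<\sigma\le2$. Let $D\to\infty$ and $D/T\to0$. Unless $\sigma=2$ and $0<q<1/2$,

$$
\mathcal R_q^*\sim
\begin{cases}
\big(\frac{2}{1-2q}\big)^{\sigma/2}\;T^{1-\sigma/2}D^{\sigma/2}, & q<1/2,\\[4pt]
(\sigma+1)\big(\frac G\sigma\big)^{\frac\sigma{\sigma+1}}\;T^{\frac1{\sigma+1}}D^{\frac\sigma{\sigma+1}}, & q=1/2,\\[4pt]
G\sqrt{2(2q-1)\,TD}, & q>1/2 .
\end{cases}
$$

If $\sigma=2$ and $0<q<1/2$, then $\mathcal R_q^*=\Theta(D\log(T/D))$.

**Remark 1.** For $\sigma=1$, the same limit gives $\mathcal R_q^*\sim V_q=\Theta(\sqrt{TD})$ at every latency. For $\sigma>1$, formula (1) also describes the passage between the regimes, since Theorems 1 and 2 are uniform in $q$. The passage occurs in a window around $1/2$ of width of order $(P/T)^{(\sigma-1)/(\sigma+1)}$.

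**Remark 2.** On the unit ball, for fixed $q>0$ and $P\le cT$, the minimax regret is

$$
V_q+\min\{\sqrt d\,P,\sqrt{TP}\}
$$

up to a factor $O(\log(2T/P))$, in every dimension. The upper bound is the better of Theorem 1 and gradient descent with step $\sqrt{P/T}$ [2]. The lower bound combines Theorem 2, Theorem 3(2) and $V_q\ge cP$ from Lemma 1.

### 5.2 Insights

**The switching cost affects the rate exactly up to latency one half.** Formula (1) has a simple informal reading. A gradient method with steps of length $s$ pays $GP/s$ to track the comparator and $s^\sigma$ per round to move. The tracking bound naturally evaluates each loss at the midpoint of the step. Latency $q$ shifts this evaluation by $(q-\frac12)Gs$ per round. For $q>1/2$ the shift dominates $s^\sigma$, and $\sigma>1$ disappears even from the leading constant. For $q<1/2$ it is a gain that helps pay for movement.

**At latency one half, the power of $T$ is due entirely to the switching cost.** Without that cost, Lemma 4 with $\mu=1$, $\alpha=1/12$ and $\delta=\alpha P/T$ gives dynamic regret $\tilde O(\sqrt d\,P)$. The hard sequences of Theorem 2 explain the difference. At $q=1/2$ their gradients almost alternate in sign, and the rare repetitions form a random walk that the comparator exploits. The learner can recover that amount only by oscillating, and every oscillation is charged.

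## 6 Conclusion and future work

We have determined the minimax dynamic regret with switching cost at every latency between OA and OCO. The contrast observed in [1] comes from a transition at $q=1/2$, and the rate obtained there for OA is the exact rate at the transition.

Two gaps remain. For $\sigma=2$ and $0<q<1/2$ we have the order but not the constant, and in growing dimension a logarithmic factor is unresolved. Our results also assume the Euclidean norm and known $T$, $D$ and $q$. A method with constant work per round would be needed before a meaningful empirical study.

## Proofs

**Lemma 1.** The quantities in (2) satisfy $0<a\le G$ and the following.

1. $V_q=2aP/s-(\sigma-1)Ts^\sigma$, $\;Ts^\sigma\le V_q$, and $\mu_*P\le V_q\le2\mu_*P$.
2. $s\le C(P/T)^{1/3}$, $\;\nu\le C$, $\;a\ge cs^{\sigma-1}$, and $\mu_*\ge c$.
3. Let $\chi(y)=y^\sigma-[\frac12-q]_+\mu_*y^2+[q-\frac12]_+Gy$. Then $\mu_*P+T\chi(y)\le V_q$ for $0\le y\le G/\mu_*$.

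*Proof.* The objective in (1) is convex and tends to infinity at both ends. At the minimizer, the bracket equals $\Gamma=\frac{Ts}2(\nu-1+2q)$. We have $\Gamma\ge0$, since otherwise the derivative would be positive.

The optimality condition gives $a'\in[0,G]$, with $a'=G$ if $\Gamma>0$, such that $\sigma s^{\sigma-1}=a'(\nu+1-2q)/2$. The left side is positive, so $a'=a>0$. Also $V_q=Ts^\sigma+a\Gamma$.

(1) Multiplying the optimality condition by $Ts$ gives $\sigma Ts^\sigma=2aP/s-a\Gamma$. This is the identity. The inequalities follow from $\Gamma\ge0$ and $\sigma\le2$.

(2) Since $\nu\ge1-2q$, we have $\sigma s^{\sigma-1}\le G\nu$, and so $s^{\sigma+1}\le2GP/T$. If $\Gamma=0$, then $\nu=1-2q$. Otherwise $\nu=2q-1+2\sigma s^{\sigma-1}/G$. Thus $\nu\le C$, and (2) gives $a\ge cs^{\sigma-1}$ and $\mu_*\ge cs^{\sigma-2}\ge c$.

(3) We have $\mu_*P+T\chi(s)=V_q$, so it suffices to show that $s$ maximizes $\chi$ on the range. If $q\ge1/2$, then $a=G$, the range is $[0,s]$, and $\chi$ is increasing. If $q<1/2$, then $\chi'(y)/y$ is nonincreasing and $\chi'(s)=a\Gamma/(Ts)$. When $\Gamma=0$, the point $s$ is a global maximizer. When $\Gamma>0$, the range is $[0,s]$ and $\chi$ increases on it. ∎

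**Lemma 2.** If $\|v-v'\|\le\beta G$ and $\psi:\mathbb R^d\to[0,K]$ is measurable, then

$$
\mathbb E\psi(\theta+v)\le(1+\alpha\beta)\,\mathbb E\psi(\theta+v')+\delta K .
$$

Moreover $F_t$ is $C^2$, and $H_t=-\nabla^2F_t$ satisfies

$$
0\preceq H_t\preceq I/\mu,\qquad H_t(v)\preceq(1+\alpha)H_t(v')+(\delta/\mu)I. \tag{3}
$$

*Proof.* Put $\tau=\|v-v'\|/\omega\le\alpha\beta/(4L)$. Under $N(v,\omega^2I)$, the log-likelihood ratio to $N(v',\omega^2I)$ is $\tau Z+\tau^2/2$ with $Z$ standard normal. Outside the event $Z>L$, which has probability at most $\delta/4$, the ratio is at most $e^{\alpha\beta/2}\le1+\alpha\beta$.

By Gaussian concentration, conditioning on $\|\theta\|\le r$ changes the law by at most $\delta/4$ in total variation. The total additive error is therefore at most $(2+(1+\alpha\beta))\delta K/4\le\delta K$.

The function $\phi_t$ is concave with $1/\mu$-Lipschitz gradient. Hence $0\preceq-\nabla^2\phi_t\preceq I/\mu$ almost everywhere. Convolving with the density of $\theta$ gives the continuous function $H_t$. Apply the first claim to $\psi=-\langle u,\nabla^2\phi_t\,u\rangle$ for unit vectors $u$ to get (3). ∎

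**Lemma 3.** If $\|v\|\le\lambda-\mu$, then replacing $W_t$ by $\hat W_t$ changes neither $\phi_t(v)$ nor $X_t(v)$.

*Proof.* The function $p(x)=\frac\mu2\|x\|^2+\langle v,x\rangle$ is $\lambda$-Lipschitz on $\mathcal X$. So $\min_{x\in\mathcal X}\{p(x)+\lambda\|x-y\|\}=p(y)$, and the two minimum values agree. Since $\hat W_t\le W_t$, the point $X_t(v)$ also minimizes $\hat W_t+p$. That minimizer is unique. ∎

For the next two lemmas, put

$$
M_t=\int_0^1H_t(-\tau h_t)\,d\tau,\qquad u_t=\nabla F_t(-h_t)-\nabla F_{t-1}(0),
$$

$$
E_t=\tfrac12\beta(1-\beta)\langle g_t,M_tg_t\rangle+\tfrac\mu2\|u_t\|^2,\qquad o_t=\tfrac\beta2f_t(x_{t-1})+\big(1-\tfrac\beta2\big)f_t(x_t).
$$

Note that $E_t\ge0$ and $\nabla F_t(-h_t)-\nabla F_t(0)=M_th_t$.

**Lemma 4.** For every $y\in\mathcal L_D^T$,

$$
\sum_{t=1}^T\big(o_t+(1-3\alpha)E_t-f_t(y_t)\big)\le\mu P+2(r+G)P+CT\delta(1+1/\mu).
$$

*Proof.* Adding constants to the losses changes neither the decisions nor the claim. We may thus write $f_t=\langle g_t,\cdot\rangle+k_t$ with $k_t(x_{t-1})=0$. The function $k_t$ is convex and $2G$-Lipschitz, and $0\le k_t\le4G$ on $\mathcal X$. Then

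$$
o_t=\tfrac12\langle h_t,x_{t-1}+x_t\rangle+(1-\beta)\langle g_t,x_t\rangle+\big(1-\tfrac\beta2\big)k_t(x_t). \tag{4}
$$

Set $h_0=h_{T+1}=0$, and define the potential

$$
J_t(v)=(2+4\alpha)F_t(v/2)-\big(\tfrac12+2\alpha\big)\big(F_t(0)+F_t(v)\big).
$$

It satisfies $J_t(0)=F_t(0)$ and $z_t=2\nabla J_t(-h_t)$.

*Step 1: the potential is almost convex.* For $\|v\|\le\beta G$, inequality (3) gives

$$
\nabla^2J_t(v)=\big(\tfrac12+2\alpha\big)H_t(v)-\big(\tfrac12+\alpha\big)H_t(v/2)\succeq-(\delta/\mu)I .
$$

Therefore, for $0\le t\le T$,

$$
J_t(h_{t+1})-J_t(-h_t)\ge\tfrac12\langle z_t,h_t+h_{t+1}\rangle-2\delta G^2/\mu. \tag{5}
$$

*Step 2: two signed measures.* Fix $t\ge1$ and drop the index from $g,h,k$. Write $\psi_\tau=\mathbb E\psi(\theta-\tau h)$. Define signed measures of total mass one by

$$
\pi'(\psi)=(2+4\alpha)\psi_{1/2}-(1+4\alpha)\psi_1,\qquad
\pi(\psi)=\pi'(\psi)+\big(\tfrac12+2\alpha\big)(\psi_1-\psi_0).
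$$

By substitution,

$$
z_t=\pi'(X_t),\qquad J_t(-h)=\pi(\phi_t),\qquad J_{t-1}(h)=\pi\big(\phi_{t-1}(\cdot+h)\big).
$$

If $0\le\psi\le K$, Lemma 2 gives $|\psi_\tau-\psi_1|\le\alpha\beta\psi_1+\delta K$ for $\tau\in[0,1]$. Since $\alpha\le1/12$,

$$
\max\{|\pi(\psi)-\psi_1|,\ |\pi'(\psi)-\psi_1|\}\le3\alpha\beta\psi_1+3\delta K. \tag{6}
$$

*Step 3: the nonlinear part of the loss.* Applying (6) to indicators shows that the negative part of $\pi'$ has mass at most $3\delta$. Let $\tilde z\in\mathcal X$ be the mean of $X_t$ under the normalized positive part. Then $\|z_t-\tilde z\|\le6\delta$. It follows that $\|x_t-z_t\|\le6\delta$ and $\|x_t-\tilde z\|\le6\delta$.

Put $\psi=k\circ X_t$. Jensen's inequality at $\tilde z$ gives $k(x_t)\le\pi'(\psi)+24G\delta$. Hence

$$
\begin{aligned}
\big(1-\tfrac\beta2\big)k(x_t)
&\overset{①}{\le}\big(1-\tfrac\beta2\big)(1+3\alpha\beta)\psi_1+36G\delta\\
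&\overset{②}{\le}(1-3\alpha\beta)\psi_1+36G\delta
\overset{③}{\le}\pi(k\circ X_t)+48G\delta .
\end{aligned}\tag{7}
$$

Here ① and ③ use (6), and ② uses $6\alpha\le1/2$.

*Step 4: receiving the loss.* Let

$$
U_v(x)=\hat W_{t-1}(x)+\tfrac\mu2\|x\|^2+\langle v+h,x\rangle,\qquad B(v)=U_v(X_t(v))-\min_{\mathcal X}U_v .
$$

The point $X_t(v)$ minimizes $U_v$ plus the $2G$-Lipschitz function $f_t-\langle h,\cdot\rangle$. So $0\le B\le4G$.

On the support of $\pi$ we have $\|v+h\|\le r+G$. There, Lemma 3 gives

$$
\phi_t(v)-\phi_{t-1}(v+h)=(1-\beta)\langle g,X_t(v)\rangle+k(X_t(v))+B(v), \tag{8}
$$

and strong convexity gives $B(v)\ge\frac\mu2\|X_t(v)-X_{t-1}(v+h)\|^2$. By Jensen's inequality, $\mathbb EB(\theta-h)\ge\frac\mu2\|u_t\|^2$. Then (6) yields

$$
\pi(B)\ge(1-3\alpha)\tfrac\mu2\|u_t\|^2-12G\delta .
$$

Also $\pi(X_t)=z_t+(\frac12+2\alpha)M_th$. Integrating (8) against $\pi$ and using (7), we obtain

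$$
J_t(-h_t)-J_{t-1}(h_t)\ge(1-\beta)\langle g_t,z_t\rangle+\big(1-\tfrac\beta2\big)k_t(x_t)+(1-3\alpha)E_t-60G\delta. \tag{9}
$$

*Step 5: summation.* Add (5) over $0\le t\le T$ and (9) over $1\le t\le T$. The left sides telescope to $F_T(0)-F_0(0)$. By (4) and $\|x_t-z_t\|\le6\delta$,

$$
\sum_t\big(o_t+(1-3\alpha)E_t\big)\le F_T(0)-F_0(0)+CT\delta(1+1/\mu).
$$

Since $\mathbb E\theta=0$, we have $F_T(0)\le W_T(y_T)+\mu/2\le\sum_tf_t(y_t)+\lambda D+\mu/2$. Together with $F_0(0)\ge-r$, this proves the claim. ∎

**Lemma 5.** Let $\varrho=1+15\alpha$. Then $\|x_t-x_{t-1}\|\le\varrho G/\mu$ for all $t$, and

$$
(1-\beta)\frac\mu2\sum_{t=1}^T\|x_t-x_{t-1}\|^2\le\varrho^2\Big((1-3\alpha)\sum_{t=1}^TE_t+\frac{T\delta G^2}\mu\Big).
$$

*Proof.* Put $\bar x_t=\nabla F_t(0)$ and $n_t=z_t-\bar x_t$, so that $n_0=0$. Projection is nonexpansive, so

$$
\|x_t-x_{t-1}\|\le\|\bar x_t-\bar x_{t-1}\|+\|n_t\|+\|n_{t-1}\|. \tag{10}
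$$

Adding a $G$-Lipschitz convex function to a $\mu$-strongly convex function moves its minimizer by at most $G/\mu$. With Lemma 3, this gives $\|\bar x_t-\bar x_{t-1}\|\le G/\mu$.

Next, $\bar x_t-\bar x_{t-1}=u_t-\beta M_tg_t$. Convexity of the squared norm and $0\preceq M_t\preceq I/\mu$ give

$$
(1-\beta)\tfrac\mu2\|\bar x_t-\bar x_{t-1}\|^2\le\tfrac\mu2\big(\|u_t\|^2+\beta(1-\beta)\|M_tg_t\|^2\big)\le E_t .
$$

To bound $n_t$, split $M_t=M'+M''$ into the integrals over $[0,\frac12]$ and $[\frac12,1]$. Then $n_t=Qh_t$ with $Q=M'-(1+4\alpha)M''$. By (3),

$$
\pm Q\preceq S:=4\alpha M_t+(\delta/\mu)I,\qquad \|S\|\le5\alpha/\mu .
$$

Thus $\|S^{-1/2}QS^{-1/2}\|\le1$, and so $\|n_t\|^2\le\|S\|\langle h_t,Sh_t\rangle$. Consequently,

$$
\|n_t\|\le\frac{5\alpha G}\mu,\qquad (1-\beta)\frac\mu2\|n_t\|^2\le20\alpha^2E_t+\frac{5\alpha\delta G^2}{2\mu}.
$$

The first claim now follows from (10). For the second, Cauchy–Schwarz in (10) gives

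$$
\|x_t-x_{t-1}\|^2\le(1+10\alpha)\Big(\|\bar x_t-\bar x_{t-1}\|^2+\frac{\|n_t\|^2+\|n_{t-1}\|^2}{5\alpha}\Big).
$$

The left side of the claim is therefore at most $(1+10\alpha)\big((1+8\alpha)\sum_tE_t+T\delta G^2/\mu\big)$. Finally, $1+8\alpha\le\varrho(1-3\alpha)$ for $\alpha\le1/12$. ∎

**Proof of Theorem 1.** The parameters satisfy $\varrho^2\le1+\varepsilon$, so $\mu\ge\varrho^2\mu_*\ge c$. Write $\Delta_t=\|x_t-x_{t-1}\|$ and note that $(1-\beta)/2=[\frac12-q]_+$. Lemma 5 gives

$$
\Delta_t\le G/\mu_*,\qquad [\tfrac12-q]_+\,\mu_*\sum_t\Delta_t^2\le(1-3\alpha)\sum_tE_t+CT\delta .
$$

The operating cost of round $t$ is at most $o_t+[q-\frac12]_+G\Delta_t$. Dropping the comparator's switching cost, we get

$$
\mathcal R_q^{\mathrm{EWF}}\overset{①}{\le}\mu P+\sum_t\chi(\Delta_t)+2(r+G)P+CT\delta
\overset{②}{\le}(1+\varepsilon)V_q+2(r+G)P+CP .
$$

Here ① uses Lemma 4. Step ② uses parts 1 and 3 of Lemma 1, and $T\delta\le P$. Since $r\le C\varepsilon^{-1}\sqrt{\Lambda(d+\Lambda)}$, the first claim follows.

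For $q=0$, run the method without noise: take $\theta=0$ and $\lambda=\mu=\mu_*$. Then $x_t=X_t(0)$ and $\Delta_t\le G/\mu_*$. Lemma 3 and strong convexity give

$$
f_t(x_t)+\tfrac{\mu_*}2\Delta_t^2\le\phi_t(0)-\phi_{t-1}(0).
$$

Summing as in Step 5 bounds the regret by $\mu_*P+\sum_t\chi(\Delta_t)\le V_0$. ∎

**Proof of Theorem 2.** By Lemma 1, the condition $P\le cT$ makes $s$ smaller than any prescribed constant. In particular, we may assume $s\le1$.

*The losses.* Let $\xi_0=1$. Given the past, let $\xi_t=\xi_{t-1}$ with probability $\nu/(1+\nu)$, and $\xi_t=-\xi_{t-1}$ otherwise. For a parameter $\gamma\in(0,1]$, set

$$
f_t(x)=\gamma a\xi_t\langle e,x\rangle .
$$

Put $\kappa=(\nu-1)/2$ and $\zeta_t=\xi_t+\kappa(\xi_t-\xi_{t-1})$. In the two cases above, $\zeta_t$ equals $\xi_{t-1}$ and $-\nu\xi_{t-1}$ respectively. So $(\zeta_t)$ is a martingale difference sequence with conditional variance $\nu$, and $|\zeta_t|\le b:=\max\{1,\nu\}\le C$.

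*The learner.* Let $w_t=\langle e,x_t\rangle$. Summation by parts gives

$$
\sum_t\xi_t\big(qw_{t-1}+(1-q)w_t\big)=\sum_t\zeta_tw_{t-1}+(\kappa+1-q)\sum_t\xi_t(w_t-w_{t-1})-\kappa(\xi_Tw_T-\xi_0w_0).
$$

The first sum on the right has mean zero, and $a(\kappa+1-q)=\sigma s^{\sigma-1}$ by (2). Hence the expected total cost of any method is at least

$$
T\min_{y\ge0}\{y^\sigma-\gamma\sigma s^{\sigma-1}y\}-Ca\ \ge\ -\gamma^2(\sigma-1)Ts^\sigma-Ca. \tag{11}
$$

Indeed, the minimum is $0$ for $\sigma=1$. For $\sigma>1$ it is $-(\sigma-1)\gamma^{\sigma/(\sigma-1)}s^\sigma$, and $\sigma/(\sigma-1)\ge2$.

*Phases.* Take $\gamma=1$. Start with $Z_0=0$ and $v_1=1$, and put $Z_t'=[Z_{t-1}+sv_t\zeta_t]_+$.

- If $Z'_t<2$, set $Z_t=Z_t'$ and $v_{t+1}=v_t$.
- Otherwise a phase is completed. Set $Z_t=0$ and $v_{t+1}=-v_t$.

Let $N$ be the number of completed phases. We have

$$
0\le Z_{t-1}+sb+sv_t\zeta_t\le Z_t'+sb\le2+2sb .
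$$

Squaring and telescoping within each phase gives

$$
(N+1)(2+2sb)^2\ge Y:=s^2\sum_t\zeta_t^2+2s\sum_t(Z_{t-1}+sb)v_t\zeta_t .
$$

Here $\mathbb EY=s^2\nu T=2P$. The variable $Y-2P$ is a sum of martingale differences with total variance at most $Cs^2\nu T\le CP$. So $\mathbb E|Y-2P|\le C\sqrt P$. With $n=\lfloor D/2\rfloor$, it follows that

$$
\mathbb E\min\{N,n\}\ge P/2-C(sP+\sqrt P). \tag{12}
$$

*The comparator.* Let $\tilde v_t$ follow $v_t$ through its first $n$ sign changes and stay constant afterwards. This sequence is predictable.

In each of the first $\min\{N,n\}$ phases, consider the rounds after the last one with $Z_t'=0$, or the whole phase if there is none. Call these rounds the *final stretch*. On each final stretch, $s\sum v_t\zeta_t\ge2$.

Put $p_t=-\tilde v_t$ on the final stretches and $p_t=\tilde v_t$ elsewhere. The sequence $p$ changes sign only at the start of a final stretch, so its path length is at most $2n\le D$. Moreover,

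$$
\mathbb E\sum_tp_t\xi_t\overset{①}{\le}\mathbb E\sum_tp_t\zeta_t+CP
\overset{②}{\le}-\frac4s\,\mathbb E\min\{N,n\}+CP
\overset{③}{\le}-\frac{2P}s+\frac{CP}s\big(s+P^{-1/2}\big).
$$

Step ① uses $|\sum_tp_t(\xi_t-\xi_{t-1})|\le D+2$. Step ② uses $\mathbb E\sum_t\tilde v_t\zeta_t=0$, and ③ uses (12).

We smooth $p$ to make its switching cost negligible. Let $m=\lceil s^{-1/2}\rceil$, extend $p_t=p_1$ to $t\le0$, and set

$$
y_t=\Big(\frac1m\sum_{j=0}^{m-1}p_{t-j}\Big)e .
$$

Then $y\in\mathcal L_D^T$, its steps have length at most $2/m$, and $\sum_t|\langle e,y_t\rangle-p_t|\le mD$. Since $a\ge cs^{\sigma-1}$, its switching cost is at most

$$
D(2/m)^{\sigma-1}\le2Ps^{(\sigma-1)/2}\le C\frac{aP}s\,s^{1/2}.
$$

Therefore

$$
\mathbb E\,\mathrm{OPT}\le-\frac{2aP}s+C\frac{aP}s\big(s^{1/2}+P^{-1/2}\big).
$$

Subtracting this from (11) and applying Lemma 1 gives

$$
\mathcal R_q^*\ge\big(1-C(P/T)^{1/6}-CP^{-1/2}\big)V_q .
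$$

*Small budgets.* The last bound is at least $V_q/2$ when $P$ exceeds a constant $P_0$ and $P/T$ is small enough. Suppose now that $P\le P_0$.

Let $S=\sum_t\zeta_t$, so that $\mathbb ES^2=\nu T\ge s^{-2}\ge1$. Rosenthal's martingale inequality [17] gives

$$
\mathbb ES^4\le C\Big((\nu T)^2+\sum_t\mathbb E\zeta_t^4\Big)\le C(\nu T)^2 .
$$

By Hölder's inequality, $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge c/s$. The better of the constant comparators $\pm e$ costs at most $-\gamma a|S|+Ca$. By (11) and $Ts^\sigma\le2aP/s$,

$$
\mathcal R_q^*\ge\frac as\big(c\gamma-2P_0\gamma^2-Cs\big).
$$

Choose $\gamma$ to be a small constant, and then require $s$ to be small enough. The result is at least $ca/s\ge cV_q$. ∎

**Proof of Theorem 3.** The method is deterministic, so the losses may be chosen adaptively. All unused rounds have zero loss.

(1) Put $w(x)=1+\langle e,x\rangle\ge0$, $\gamma=qG/4$ and $m=\lfloor\frac12\log_2(T/n)\rfloor\ge3$. It suffices to force regret $n(\gamma(m-2)-2)$. We may assume this number is positive.

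The adversary makes a series of *attempts*. Let $w_0$ be the learner's value of $w$ at the start of an attempt. For $j=0,1,\dots,m$, proceed as follows.

- If $w_j\ge2^{j-m}$, present the loss $Gw$ once and end the attempt as a *hit*.
- Otherwise, if $j<m$, present $-\gamma w$, and let $w_{j+1}$ be the learner's new value.
- Otherwise, end the attempt as a *miss*.

An attempt lasts at most $m+1$ rounds. Stop after $n$ misses or $\lfloor T/(m+1)\rfloor$ attempts, whichever comes first.

In a hit at index $j$, we have $\sum_{i\le j}w_i\le2w_j$. So the learner pays at least $(qG-2\gamma)w_j\ge\gamma2^{1-m}$. In a miss, it pays at least $-2\gamma$.

The comparator sits at $-e$ during hits, where it pays $0$. It sits at the origin during misses, where it pays $-\gamma m$. Its path length and its switching cost are each at most $2$ per miss, so it is feasible.

Each miss thus contributes at least $\gamma(m-2)-2>0$ to the regret. This proves the claim if there are $n$ misses. Otherwise there are at least $T/(m+1)-n$ hits. Since $T\ge4^mn$ and $2^{m+1}\ge(m+1)^2$, they contribute at least

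$$
n\gamma\Big(\frac{2^{m+1}}{m+1}-2^{1-m}\Big)\ge n\gamma m .
$$

(2) Use $n+1$ epochs of $m$ rounds. In round $i$ of an epoch, present the loss $G|x(i)-v(i)|$. Choose $v(i)\in\{\pm m^{-1/2}\}$ at distance at least $m^{-1/2}$ from the learner's current $i$-th coordinate. The learner pays at least $qG\sqrt m$ per epoch.

The comparator spends each epoch at its unit vector $v$, padded with zeros. It has no operating cost, path length at most $2n$, and switching cost at most $4n$. ∎

**Proof of Corollary 1.** We first evaluate (1).

- For $q<1/2$, the bracket vanishes at $s_0=\sqrt{2P/((1-2q)T)}$. The left derivative there is $T(\sigma s_0^{\sigma-1}-G(1-2q))$, which is eventually negative. So $V_q=Ts_0^\sigma$.
- For $q=1/2$, the minimizer is $s=(GP/(\sigma T))^{1/(\sigma+1)}$, and $V_q=(\sigma+1)Ts^\sigma$.
- For $q>1/2$, the bracket has minimum $\sqrt{2(2q-1)TP}$. At its minimizer, $Ts^\sigma=o(\sqrt{TP})$.

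Unless $\sigma=2$ and $q<1/2$, the ratio $V_q/P$ grows as a positive power of $T/P$. The additive term of Theorem 1 is then $o(V_q)$ for each fixed $\varepsilon$, and Theorem 2 gives $\mathcal R_q^*\sim V_q$. For $\sigma=2$ and $q=0$, use $\mathcal R_0^*\le V_0$ instead.

In the remaining case $V_q=O(D)$, so Theorem 1 and Theorem 3(1) give $\mathcal R_q^*=\Theta(D\log(T/D))$. ∎
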